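# Non-Markovian Information-Theoretic Path Planning in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The information that a robot gains from a measurement depends on everything it has measured before. Markov-based planners ignore most of this history. They run in time linear in the size of the planning graph, but their guarantees require short-range spatial correlation. Planners with guarantees for arbitrary correlation needed quasi-polynomial time for two decades, and have only recently been made polynomial. This paper shows that such a guarantee is available at almost the cost of Markov-based planning. Consider an acyclic planning graph with $N$ states and moves, a horizon $T$, and any monotone submodular objective, such as the information gain in any Gaussian process. For every fixed $\eta>0$, we give a deterministic planner with approximation ratio $O(\log^{3+3/\eta}N)$ that uses $O(NT^{\eta}\log^6N)$ operations and objective evaluations. A single run serves all starting states, and the cost for a robot team is linear in its size. The planner retains few histories, and discards one only when the replacement makes progress that pays for the lost observations.

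## 1. Introduction

A robot that maps an environmental field must choose an informative path among those its motion constraints allow. When the field is modeled as a Gaussian process (GP), the value of the next measurement depends on all the locations sampled so far. Exact dynamic programming must therefore distinguish exponentially many histories.

The work of Low, Dolan, and Khosla [1] has avoided this cost by conditioning each measurement on the preceding stage only. The resulting planner takes time linear in the horizon and handles all starting locations at once. Its loss is bounded when a squared exponential covariance decays quickly along the direction of travel. The work of [2] has extended the memory to $m$ stages, at a cost exponential in $m$. Both planners are exponential in the number of robots.

A second line of work assumes only that the objective is monotone and submodular. The recursive greedy algorithm of Chekuri and Pál [3], brought to robotic sensing in [4], achieves a logarithmic ratio in quasi-polynomial time. On graphs with $n$ vertices, the work of [5] has obtained ratio $O(n^{\varepsilon})$ in time $n^{O(1/\varepsilon)}$, and that of [6] has obtained ratio $2^{O(\sqrt{\log n\log\log n})}$ in polynomial time. Most recently, [7] has achieved a logarithmic ratio in polynomial time. That ratio is close to the known hardness bound [3, 8].

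These advances settle polynomial-time tractability, but the concern of [1] was real-time planning over long horizons. Can a planner account for the entire history, under arbitrary correlation, in about the time it takes to read the planning graph? To our knowledge, no planner with a polylogarithmic ratio and an almost-linear running time was previously known. This paper gives one. Its contributions are:

- a deterministic planner whose running time exceeds the size of the graph by a factor of $T^\eta$ times a polylogarithm, for any fixed $\eta>0$ (Section 4.1);
- a polylogarithmic guarantee for every monotone submodular objective, holding at all states simultaneously (Section 4.2, with the main result in Theorem 6);
- consequences for GP-based fields, robot teams, and routing with time windows (Section 5).

## 2. Constrained Sampling Task

The task is given by a directed acyclic graph $G=(V,E)$. A vertex is a *state*, which may record location, heading, elapsed time, or remaining energy. An edge is a feasible move. Let $N=|V|+|E|$, and let the *horizon* $T$ be the largest number of states on a path.

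The one-robot transect task of [1] is the case in which consecutive columns of a grid are completely connected. There, choosing greedily in each column already gives half the optimal information gain [9]. We allow arbitrary edges, so that turning limits, obstacles, and currents can make an early move decide what is reachable much later.

## 3. Non-Markovian Path Planning

### 3.1 Notations and Preliminaries

The objective $f:2^V\to\mathbb R_{\ge0}$ is monotone and submodular, with $f(\emptyset)=0$. Write $f(A\mid B)=f(A\cup B)-f(B)$. This quantity is nonnegative, nondecreasing in $A$, and nonincreasing in $B$. Consequently,
$$f(A\mid C)\le f(B\mid C)+f(A\mid B\cup C)\le f(B\mid C)+f(A\mid B).\tag{1}$$

A path $Y$ is identified with its set of states, and $f(Y)$ is called its *value*. Its last state is $\mathrm{end}(Y)$, and $Yv$ denotes its extension to $v$. For every state $v$, we seek a path ending at $v$ whose value approximates
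$$\mathrm{OPT}(v)=\max\{f(Y):\mathrm{end}(Y)=v\}.$$
Reversing all edges gives the problem with a prescribed start. To prescribe both ends, delete the states unreachable from the start and extend the returned path back to it.

Paths are stored as linked lists with shared prefixes. Running times count arithmetic operations and evaluations of $f$. Apart from singletons, each evaluation adds one state to a path that has already been evaluated.

### 3.2 Gaussian Process-Based Environmental Field

Let the measurement $Z_v$ in state $v$ be the value of a GP plus independent Gaussian noise of variance $\sigma_n^2>0$. The signal covariance $\Sigma$ is arbitrary. The *information gain* is
$$f(A)=\tfrac12\log\det\!\big(I+\sigma_n^{-2}\Sigma_{AA}\big)=\mathbb H[Z_A]-\tfrac{|A|}{2}\log(2\pi e\sigma_n^2).\tag{2}$$
For $v\notin A$, its increment is $\frac12\log(\mathrm{var}[Z_v\mid Z_A]/\sigma_n^2)$. This is nonnegative and nonincreasing in $A$, so $f$ is monotone and submodular. When all complete paths take equally many measurements, maximizing (2) is the maximum-entropy problem of [1]. Our ratios then refer to the entropy in excess of the sensor noise.

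### 3.3 Limitations of Direct Dynamic Programming

Bounded memory is insufficient in general. Take two separate lanes of length $T$, with unit noise. The first observes $T$ independent signals of variance 1. The second cycles through $m+1$ independent signals of variance 2. A planner with memory $m$ prefers the second lane and gains $O(m\log T)$, while the first offers $\Omega(T)$.

Keeping the best complete history at each state also fails. Let $f$ be the total weight of the items covered. On a path $o_1,\dots,o_T$, state $o_t$ covers item $t$, of weight 1. For $t\ge2$, a side state $q_t$ leads to $o_t$, and covers item $t+1$ together with a private item of weight $t/T$. At every $o_t$ with $t\ge2$, the history $q_to_t$ narrowly displaces the previous one. The planner ends with value 3, although value $T$ is available.

In this example, each replacement improves the history slightly and makes the next observation redundant. A planner must limit how often such replacements occur along any path.

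## 4. Rank-Based Path Planning

Our planner splits the horizon recursively into $K$ parts, as is done in [5]. Within a part, it explores from one stored history at a time. An exploration is allowed to double its size repeatedly, and the number of doublings determines its *rank*. Among histories of similar value, an exploration yields only to one of higher rank. A path therefore meets few replacements. At the same time, an exploration can reach a high rank only by improving many states, which pays for its cost. This charging is in the spirit of region growing [10] and least-element lists [11].

**Setup.** Attach to each state $v$ a private sink $v^\perp$ that $f$ ignores. For $U\subseteq V$, let $\mathrm{vol}(U)$ be the sum of the out-degrees in $U$, including the new edges. Then $|U|\le\mathrm{vol}(U)\le N$.

Let $L=\lfloor\log_2N\rfloor+1$, and fix an integer $K\ge2$ with $L\le K\le T$. Put
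$$d=\lceil\log_KT\rceil,\qquad \varepsilon=\frac1{8dL},\qquad M=\text{the least power of two that is at least }24KL.$$

The *layer* of a state is the number of edges on the longest path ending there. A *block of height $h$* consists of the states in layers $jK^h,\dots,(j+1)K^h-1$, for some integer $j$. For $h\ge1$ it has $K$ *sub-blocks* of height $h-1$. The set $V$ is one block of height $d$, and sinks lie in no block.

**Calls.** The procedure EXPLORE$(h,S,\mathcal A,W)$ is always called under three conditions:

- **(C1)** The set $\mathcal A$ of *admissible* paths is given by a test that is fixed during the call. All admissible paths end in one block of height $h$.
- **(C2)** The *sources* $S\subseteq\mathcal A$ have distinct ends.
- **(C3)** Some set $B$ is contained in every source, and $f(Y)\le f(B)+W$ for all $Y\in\mathcal A$.

A path *belongs* to the call if it is a source or is created during the call, at any depth of recursion. Every such path extends a source. The *footprint* is the set of ends of the admissible paths that belong to the call so far. The call returns certain inadmissible paths, its *exits*.

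> **EXPLORE$(h,S,\mathcal A,W)$**
>
> 1. If $h=0$, create $Yv$ for every $Y\in S$ and every edge $(\mathrm{end}(Y),v)$, and return these paths.
> 2. Otherwise, put $S$ into a *pool*.
> 3. For each sub-block $I$ in order, and within it for $g=W/M,\,2W/M,\,4W/M,\dots,W$, perform a *round*:
>    - Start an empty *registry*.
>    - Remove from the pool all paths ending in $I$. Keep one of greatest value at each end, and call these the *anchors*.
>    - Run GROW$(a)$ for each anchor $a$, in order of nonincreasing value.
> 4. Return the exits collected by GROW.

The pool and registry are local to the call. The registry stores paths, each with a *band* and a *rank*. In GROW$(a)$, the current band is $b=\lfloor f(a)/g\rfloor$. A path $Y$ is *$\rho$-dominated* if some registered path $Y'$ with the same end satisfies one of the following:

- **(D1)** $Y'$ has band at least $b+2$;
- **(D2)** $Y'$ has band $b$, rank greater than $\rho$, and $f(Y')\ge f(Y)-\varepsilon g$.

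> **GROW$(a)$**
>
> 1. If $a$ is $0$-dominated, stop. Otherwise set $\rho=1$ and $S_1=\{a\}$.
> 2. Let $\mathcal A_\rho$ consist of the paths in $\mathcal A$ that end in $I$, have value below $(b+2)g$, and are not $\rho$-dominated. Run EXPLORE$(h-1,S_\rho,\mathcal A_\rho,2g)$. Interrupt this call as soon as its footprint has volume at least $2^\rho$, checking at its start and after each creation of a path.
> 3. If the call was interrupted, form $S_{\rho+1}$ from $S_\rho$ by adding, for each remaining state of its footprint, one of its admissible paths ending there. Increase $\rho$ by one and return to step 2.
> 4. If the call finished, register all paths of $S_\rho$ with band $b$ and rank $\rho$. Treat each exit $Y$ of the call as follows:
>    - **(i)** If $Y\notin\mathcal A$, collect it as an exit of the enclosing call.
>    - **(ii)** Otherwise, if $Y$ ends outside $I$ or $f(Y)\ge(b+2)g$, put it into the pool.
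>    - **(iii)** Otherwise $Y$ is $\rho$-dominated, and is dropped.

These procedures are well defined:

- The registry does not change before step 4. Hence $\mathcal A_\rho\subseteq\mathcal A_{\rho+1}$, and the subcalls satisfy (C1) and (C2).
- All paths belonging to the subcalls extend $a$, and $(b+2)g\le f(a)+2g$. So (C3) holds with $B=a$.
- Since $2^L>N$, no rank exceeds $L$.
- When $g=W$, (C3) gives $f(Y)\le f(a)+W<(b+2)g$ for all $Y\in\mathcal A$. So no path ending in $I$ remains in the pool after the last round of $I$.

**The planner.** Let $\mu(v)$ be the largest $f(\{u\})$ over the states $u$ that can reach $v$, including $v$. For each $W=2^j$ with $j\in\mathbb Z$, define
$$V_W=\{v\in V:\ W/T\le\mu(v)<W\}.$$
For each nonempty $V_W$, run EXPLORE$(d,S,\mathcal A,W)$. Here $S$ consists of the singleton paths in $V_W$, and $\mathcal A$ of the paths that end in $V_W$ and have value below $W$. Condition (C3) holds with $B=\emptyset$.

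Finally, let $\widetilde V(v)$ be the greatest value of a singleton or created path whose end can reach $v$. One pass over $G$ computes all these values. It also records pointers from which a path ending at $v$, of value at least $\widetilde V(v)$, can be read in $O(T)$ time.

### 4.1 Time Complexity: Analysis & Comparison

Define the *work* of a call as the number of paths created during it, plus the total number of sources of the call and of all its nested calls. Let $\Lambda=2500L^3$. Since calls can be interrupted, we need a bound that holds throughout their execution.

**Lemma 1.** *At every moment of a call of height $h$, its work so far is at most $2\Lambda^h\,\mathrm{vol}(F)$, where $F$ is its current footprint.*

**Theorem 2.** *The planner takes $O(NL^6\,T^{\log_K\Lambda})$ time, including $O(NL^4\,T^{\log_K\Lambda})$ evaluations of $f$.*

All proofs are in Appendix A. For comparison, the first-order Markov planner takes $\Theta(N)$ time on a general planning graph. Recursive greedy takes $N^{O(\log T)}$ time. The algorithms of [6, 7] are stated with polynomial running times.

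### 4.2 Performance Guarantees

Fix a reference path $O$ that ends in a sink. A path $Y$ is *on $O$* if $\mathrm{end}(Y)\in O$; the rest of $Y$ may lie elsewhere. Let $O_v$ be the prefix of $O$ through $v$. For $Y$ on $O$ and $\alpha\ge0$, define
$$\Phi_\alpha(Y)=f\big(O_{\mathrm{end}(Y)}\mid Y\big)-\alpha f(Y).$$
The first term is the information that $O$ has collected and $Y$ has missed. As in the analysis of recursive greedy [3], it will be charged to the planner's own value.

**Lemma 3.** *Let $Y$ be on $O$.*

*(a) If $v$ follows $\mathrm{end}(Y)$ on $O$, then $\Phi_\alpha(Yv)\le\Phi_\alpha(Y)$.*

*(b) Suppose $Y$ and $Y'$ belong to a call with parameter $W$ and have the same end, and $Y$ is admissible. Then*
$$\Phi_\alpha(Y')\le\Phi_\alpha(Y)+W+\alpha\big(f(Y)-f(Y')\big).$$

Following $O$ is thus free, and only replacements are costly. The next lemma shows that their costs add across the levels of the recursion, rather than multiply. Put
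$$\gamma=4LM,\qquad\beta=12KL,\qquad\alpha_h=2\gamma h.$$

**Lemma 4.** *Suppose EXPLORE$(h,S,\mathcal A,W)$ finishes. For every source $Y$ on $O$, it returns an exit $Y'$ on $O$ with*
$$\Phi_{\alpha_h}(Y')\le\Phi_{\alpha_h}(Y)+\beta W.$$

Applying this to the top-level calls bounds the non-Markovian optimum from both sides.

**Theorem 5.** *For every state $v$, $\ \widetilde V(v)\le\mathrm{OPT}(v)\le800\,K d L^2\,\widetilde V(v)$.*

Choosing $K$ polylogarithmic gives the main result.

**Theorem 6.** *Fix $0<\eta\le1$. There is a deterministic algorithm that takes any directed acyclic graph of size $N$ and horizon $T$, together with any monotone submodular $f$ with $f(\emptyset)=0$, and runs in $O(NT^\eta\log^6N)$ time. For all states $v$ simultaneously, it finds a path ending at $v$ whose value is within a factor $O_\eta(\log^{3+3/\eta}N)$ of $\mathrm{OPT}(v)$. The same holds for paths starting at $v$.*

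**Remark.** Taking $K=\lceil\Lambda^{\kappa}\rceil$, where $\kappa=\kappa(N)$ tends to infinity arbitrarily slowly, gives time $N^{1+o(1)}$ and ratio $(\log N)^{O(\kappa)}$.

## 5. Applications and Discussion

**GP-based fields.** Theorem 6 applies to (2) with no assumption on stationarity, length-scales, or noise-to-signal ratio. An evaluation appends one row to a Cholesky factor, which takes $O(T^2)$ arithmetic operations. If the field is represented by $p$ basis functions, it is instead a rank-one update taking $O(p^2)$ operations. In that case the entire computation takes $O(p^2NT^\eta\log^6N)$ operations.

**Robot teams.** The sequential allocation of [4] avoids the joint action space.

**Corollary 7.** *Let $R$ be the ratio in Theorem 6. For $k$ robots with prescribed starts, $k$ runs of the planner give paths whose union has value within a factor $R+1$ of the best such union.*

**Routing with time windows.** Consider a directed roadmap with $n$ vertices, $m$ edges, positive integer travel times, and a mission duration $H$. Its time expansion has size $O((n+m)H)$ and horizon at most $H+1$. A monotone submodular reward on the vertices visited within their time windows remains monotone and submodular on the expanded states. Theorem 6 therefore gives a polylogarithmic ratio in $(n+m)H^{1+\eta}$ time, up to polylogarithmic factors. Travel times may depend on the departure time.

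**Limitations.** Our ratio is larger than the logarithmic ratio of [7], and the gain is in running time. Budgets enter through the state space, so the dependence on $H$ is pseudo-polynomial. The constants are large and have not been optimized. We report no experiments and make no claim about performance on small grids.

## 6. Conclusion

This paper shows that a polylogarithmic guarantee for history-dependent path planning can be obtained in almost the time of Markov dynamic programming. The guarantee needs only monotonicity and diminishing returns, so it covers information gain in every GP-based field. Two questions remain open: whether the factor $T^\eta$ can be replaced by a polylogarithm, and whether a logarithmic ratio is attainable in almost-linear time.

## References

[1] K. H. Low, J. M. Dolan, and P. Khosla. Active Markov information-theoretic path planning for robotic environmental sensing. In *Proc. AAMAS*, 2011. arXiv:1101.5632.

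[2] N. Cao, K. H. Low, and J. M. Dolan. Multi-robot informative path planning for active sensing of environmental phenomena: A tale of two algorithms. In *Proc. AAMAS*, 2013. arXiv:1302.0723.

[3] C. Chekuri and M. Pál. A recursive greedy algorithm for walks in directed graphs. In *Proc. FOCS*, pages 245–253, 2005.

[4] A. Singh, A. Krause, C. Guestrin, and W. J. Kaiser. Efficient informative sensing using multiple robots. *JAIR*, 34:707–755, 2009.

[5] L. Rohwedder and R. Zenklusen. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539, 2026.

[6] L. Rohwedder. Approximating submodular orienteering via rooted subgraph decomposition. arXiv:2611.03212, 2026.

[7] Group Steiner tree and directed submodular orienteering. arXiv:2612.31745, 2026.

[8] E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. In *Proc. STOC*, 2003.

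[9] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Math. Programming Study*, 8:73–87, 1978.

[10] B. Awerbuch and D. Peleg. Sparse partitions. In *Proc. FOCS*, 1990.

[11] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *JCSS*, 55(3):441–453, 1997.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

We use induction on $h$.

*Base case* ($h=0$). The footprint is the set of ends of the sources. The work is at most $|S|+\mathrm{vol}(F)\le2\,\mathrm{vol}(F)$.

*Inductive case.* Consider an execution of GROW that passes step 1. Write $\mathrm{vol}(S_\rho)$ for the volume of the set of ends of $S_\rho$. Every set $S_\rho$ that the execution forms has two properties:

- **(F1)** $|S_\rho|\le2^{\rho-1}\le\mathrm{vol}(S_\rho)$.
- **(F2)** Its members have values in $[bg,(b+2)g)$. None of them is $(\rho-1)$-dominated by the registry as it stood when this execution began.

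Both are immediate for $\rho=1$. The ends of $S_{\rho+1}$ form the footprint of the interrupted call, so their volume is at least $2^\rho$. If that call was interrupted at its start, then $S_{\rho+1}=S_\rho$. Otherwise its footprint had at most $2^\rho-1$ states before the last creation. In both cases $|S_{\rho+1}|\le2^\rho$, which proves (F1). Property (F2) holds because the members of $S_{\rho+1}$ extend $a$ and lie in $\mathcal A_\rho$.

The subcall at rank $\rho$ does work at most $2\Lambda^{h-1}2^\rho$. If it is interrupted at its start, this follows from (F1). Otherwise the inductive hypothesis bounds its work by $2\Lambda^{h-1}(2^\rho-1)$, plus one for a possible interrupting creation.

Call the most recent set $S_\rho$ of an execution its *last set*. Summing over ranks and using (F1), the work of the execution so far is at most
$$2\Lambda^{h-1}2^{\rho+1}\le8\Lambda^{h-1}\,\mathrm{vol}(S_\rho).\tag{3}$$

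Now fix a round and a state $v$, and count the last sets that contain a path ending at $v$. Every such set, except possibly that of an execution still in progress, is registered before the next execution begins.

- Let $b^*$ be the band of the first one. Later bands are at most $b^*$, by the order of the anchors. By (F2) and (D1), they are at least $b^*-1$. So at most two bands occur.
- For a fixed band and rank, (F2) and (D2) show that each path ending at $v$ exceeds the preceding one in value by more than $\varepsilon g$. These values lie in a half-open interval of length $2g$, so there are at most $2/\varepsilon$ of them.

The count is therefore at most $2\cdot L\cdot2/\varepsilon=32dL^2$. It is zero unless $v\in F$ and the round is one of the $1+\log_2M$ rounds of the sub-block containing $v$.

Since $L\le K\le T$ and $M<48K^2$, we have $d\le2\log_2T/\log_2K$ and $1+\log_2M\le9\log_2K$. Hence $d(1+\log_2M)\le18L$. By (3), the total work is at most
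$$|S|+8\Lambda^{h-1}\cdot32L^2\cdot18L\cdot\mathrm{vol}(F)\le\big(1+4608L^3\Lambda^{h-1}\big)\mathrm{vol}(F)\le2\Lambda^h\,\mathrm{vol}(F).\qquad\square$$

### A.2 Proof of Theorem 2

A state $v$ lies in $V_W$ only if $\mu(v)<W\le T\mu(v)$. At most $\lceil\log_2T\rceil\le L$ powers of two satisfy this. By Lemma 1, the top-level calls do total work at most $2NL\Lambda^d$. Each singleton and each created path is evaluated once.

Each created path, and each occurrence of a path as a source, is handled by at most $d+1$ nested calls. A call spends $O(L)$ time on it:

- Pools, footprints, and registries are kept in balanced search trees.
- At each state, a registry needs only the best path for each of at most two bands and $L$ ranks.
- Admissibility is tested from the outermost call inward, with one registry lookup per call.
- Rounds without anchors are skipped.

The time is thus $O(dL)=O(L^2)$ per unit of work. The theorem follows from $\Lambda^d\le\Lambda\,T^{\log_K\Lambda}$ and $\Lambda=O(L^3)$. $\square$

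### A.3 Proof of Lemma 3

Let $u=\mathrm{end}(Y)$.

(a) We have $f(O_v\mid Yv)=f(O_u\mid Yv)\le f(O_u\mid Y)$ and $f(Yv)\ge f(Y)$.

(b) Both paths contain the set $B$ of (C3), so $f(Y\mid Y')\le f(Y\mid B)=f(Y)-f(B)\le W$. By (1), $f(O_u\mid Y')\le f(O_u\mid Y)+W$. $\square$

### A.4 Proof of Lemma 4

We use induction on $h$.

*Base case* ($h=0$). The source $Y$ does not end in a sink, so its end has a successor $v$ on $O$. The call returns $Yv$, and Lemma 3(a) applies.

*Inductive case.* Put $\alpha=\alpha_{h-1}$. Starting from $Y$, which is in the pool, we build a sequence of paths on $O$ by the following rules.

1. From a path in the pool, pass to the anchor with the same end in the round that removes it. The value does not decrease.
2. If that anchor is $0$-dominated when its turn comes, pass to a registered path that dominates it. Otherwise the anchor is itself registered, since $S_1\subseteq S_2\subseteq\cdots$.
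3. A registered path is a source of a finished subcall. Pass to the exit of that subcall given by the inductive hypothesis.
4. If this exit falls under case (i) of GROW, stop and call it $Y'$. Under case (ii), apply rule 1. Under case (iii), pass to a registered path that dominates it and apply rule 3.

Within a round, each passage to a dominating path either raises the band, or keeps the band and raises the rank. Case (ii) leads to a later round. So the sequence ends at an exit $Y'$ of the present call.

Divide the sequence into *visits*. A visit begins with each application of rule 1 and with each passage by (D1). It has a fixed round, with parameter $g$, and a fixed band $b$. Call $\theta=bg$ its *floor*.

**Cost of a visit.** A visit contains at most $L$ subcalls and at most $L$ passages by (D2), because ranks increase strictly. Counting its initial passage, it replaces a path by another with the same end at most $L+1\le2L$ times.

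Every replaced path is admissible for the present call, so Lemma 3(b) applies. A passage by (D2) loses value at most $\varepsilon g$. A passage by (D1) out of band $b$ loses none, since the old value is below $(b+2)g$ and the new value is at least that. Each subcall raises $\Phi_\alpha$ by at most $2\beta g$.

Since $W\le Mg$, the visit raises $\Phi_\alpha$ by at most
$$2LMg+L\alpha\varepsilon g+2L\beta g\le\Big(\frac\gamma2+\frac\gamma4+\frac\gamma4\Big)g=\gamma g.\tag{4}$$
Here we used $\alpha\le2\gamma d$ and $2L\beta=24KL^2\le LM$.

**Sum over one sub-block.** Let the visits in a sub-block have parameters $g_1,\dots,g_q$ and floors $\theta_1,\dots,\theta_q$. The path that enters the sub-block is in the pool before its first round, so $g_1=W/M$. We claim that
$$\theta_{i+1}-\theta_i\ge g_{i+1}/2.\tag{5}$$

- If visit $i+1$ begins by (D1), then $g_{i+1}=g_i$ and $\theta_{i+1}\ge\theta_i+2g_i$.
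- Otherwise visit $i$ put a path of value at least $\theta_i+2g_i$ into the pool. Then $g_{i+1}=2g_i$, and the new anchor $a$ satisfies $\theta_{i+1}>f(a)-2g_i\ge\theta_i$. Both floors are multiples of $g_i$, so they differ by at least $g_i$.

Let $x$ be the value of the entering pool path, and let $x'$ be the value of the last path of visit $q$. The first anchor has value at least $x$, so $x<\theta_1+g_1$. The last path extends an anchor in the band of visit $q$, so $x'\ge\theta_q$. By (5),
$$\sum_{i=1}^qg_i\le g_1+2(\theta_q-\theta_1)\le2(x'-x)+\frac{3W}M.\tag{6}$$

**Sum over all sub-blocks.** The sequence passes through at most $K$ sub-blocks, and the differences $x'-x$ telescope. By (4) and (6),
$$\Phi_\alpha(Y')-\Phi_\alpha(Y)\le2\gamma\big(f(Y')-f(Y)\big)+\frac{3\gamma K}{M}W.$$
Since $\alpha+2\gamma=\alpha_h$ and $3\gamma K/M=\beta$, this is the required inequality. $\square$

### A.5 Proof of Theorem 5

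The first inequality follows from monotonicity.

For the second, note that $\widetilde V(v)\ge\mu(v)$. If $\widetilde V(v)=0$, then $\mathrm{OPT}(v)=0$ by subadditivity. Otherwise let $W$ be the power of two with $\widetilde V(v)<W\le2\widetilde V(v)$.

Take an optimal path ending at $v$. Along it, $\mu$ is nondecreasing and below $W$. The states with $\mu<W/T$ form a prefix, whose value is at most $W$ by subadditivity. If nothing remains, we are done. Otherwise the remaining states lie in $V_W$. Let $O$ consist of these states followed by $v^\perp$.

The first state of $O$, taken as a singleton path, is a source of the top-level call for $W$ and has $\Phi_{\alpha_d}\le0$. By Lemma 4, some exit $Y'$ on $O$ has $\Phi_{\alpha_d}(Y')\le\beta W$.

After removing its sink, if it has one, $Y'$ is a singleton or created path whose end can reach $v$. Hence $f(Y')\le\widetilde V(v)<W$. If $Y'$ ended in $V_W$ it would be admissible, so it ends at $v^\perp$. Therefore
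$$f(O)\le f(Y')+f(O\mid Y')\le(1+\alpha_d)f(Y')+\beta W.$$
Adding the prefix and using $\alpha_d=8dLM<384KdL^2$ gives
$$\mathrm{OPT}(v)\le(2+\alpha_d+\beta)W\le800\,KdL^2\,\widetilde V(v).\qquad\square$$

### A.6 Proof of Theorem 6

Take $K=\lceil\Lambda^{1/\eta}\rceil$, so that $K\ge\max(2,L)$ and $\log_K\Lambda\le\eta$.

If $K\le T$, Theorems 2 and 5 give the stated running time and the ratio $800KdL^2=O_\eta(L^{3+3/\eta})$.

If $K>T$, return for each $v$ a path through a state attaining $\mu(v)$. This takes $O(N)$ time, and subadditivity gives a ratio of at most $T<K$.

For prescribed starts, reverse the edges. $\square$

### A.7 Proof of Corollary 7

Plan the path $P_i$ of robot $i$ using the monotone submodular objective $f(\cdot\mid P_1\cup\dots\cup P_{i-1})$. Let $P=\bigcup_iP_i$, and let $O_1,\dots,O_k$ be optimal paths. Then
$$R\,f(P)\ge\sum_{i=1}^kf(O_i\mid P_1\cup\dots\cup P_{i-1})\ge\sum_{i=1}^kf(O_i\mid P)\ge f\Big(\bigcup_iO_i\Big)-f(P).\qquad\square$$
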